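\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\textnormal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bd}{\boldsymbol}
\newcommand{\ba}{\bd{a}}
\newcommand{\bdd}{\bd{d}}
\newcommand{\be}{\bd{e}}
\newcommand{\bg}{\bd{g}}
\newcommand{\bs}{\bd{s}}
\newcommand{\bu}{\bd{u}}
\newcommand{\bv}{\bd{v}}
\newcommand{\bw}{\bd{w}}
\newcommand{\bx}{\bd{x}}
\newcommand{\bz}{\bd{z}}
\newcommand{\bxi}{\bd{\xi}}
\newcommand{\bA}{\bd{A}}
\newcommand{\bD}{\bd{D}}
\newcommand{\bM}{\bd{M}}
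\newcommand{\bS}{\bd{S}}
\newcommand{\bU}{\bd{U}}
\newcommand{\bO}{\bd{\Omega}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The small-step subgradient method for $\ell_1$-norm rank-one symmetric matrix factorization tolerates $\Theta(n/\log n)$ outliers per row from a small uniform start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many adversarial outliers the randomly initialized subgradient method tolerates in $\ell_1$-norm rank-one symmetric matrix factorization. The method starts from small i.i.d.\ uniform entries and uses sufficiently small step sizes that are square summable but not summable. The ground truth has no zero coordinate and is not dominated by a few coordinates, and the outliers are fixed before the start is drawn. If each row of the $n\times n$ data matrix has at most $cn/\log n$ outliers, with arbitrary positions and values, then the iterates converge to the ground truth up to sign with probability tending to one. Conversely, $Cn/\log n$ outliers per row can make them converge to a spurious local minimizer with probability tending to one. The breakdown point of the method is therefore $\Theta(1/\log n)$, whereas it is a constant from a suitable start with the correct signs. Both results hold for a small Gaussian start, with an extra factor $\log\log n$ in the second. The failure of recovery extends to every fixed factorization rank and every symmetric target without zero entries.
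\end{abstract}

\section{Introduction}
Recovering a low-rank matrix from grossly corrupted entries is a basic task in data analysis. When the matrix is incoherent and has bounded rank, convex programming and spectral methods succeed even if an adversary corrupts a small constant fraction of every row and column~\cite{hsu,netrapalli}. A simpler approach is to minimize the entrywise $\ell_1$-distance from a product of factors to the data~\cite{ke}. The subgradient method with a small initialization does this very well in experiments~\cite{gong}, and it needs neither a spectral step nor a regularizer.

The global theory of this approach is mostly confined to rank-one data without outliers. The function $\frac12\|\bu\bu^{\T}-\bu^\star{\bu^\star}^{\T}\|_1$ has no spurious local minimizer~\cite{josz}. Guan and So~\cite{guan} showed that its spurious stationary points, which fill a polytope, all violate the second-order optimality condition. They also found that these points may lack active manifolds and may become local minimizers under an arbitrarily small tilt. They conjectured that the randomly initialized subgradient method nevertheless finds $\pm\bu^\star$, and they put outliers first among their open problems. Outliers are the reason for using the $\ell_1$-norm, and a landscape that is sensitive to tilts cannot be expected to remain benign in their presence. We therefore ask about the algorithm directly: how many outliers does it tolerate?

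In this paper, we show that the answer is of order $n/\log n$ per row. Both of our results concern small initializations and small step sizes, as specified in Section~\ref{sec:model}, and outliers that do not depend on the initialization.
\begin{itemize}
\item Suppose that $\bu^\star$ has no zero coordinate and is spread in the sense of Definition~\ref{def:spread}. For every pattern of at most $cn/\log n$ outliers per row, with arbitrary values, the method converges to $\pm\bu^\star$ with probability tending to one from a uniform or Gaussian start. Unless the start is extremely small, geometric step sizes give a polynomial iteration bound (Theorem~\ref{thm:success}).
\item For every fixed factorization rank and every symmetric target without zero entries, one can erase or negate $Cn/\log n$ entries per row so that the method, with a uniform start and square summable step sizes, fails with probability tending to one. For a Gaussian start, $Cn\log\log n/\log n$ entries suffice (Theorem~\ref{thm:failure}).
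\end{itemize}
In this regime, random initialization thus costs the $\ell_1$-norm formulation its constant breakdown point, and the loss is logarithmic.

The threshold comes from a race. The initial correlation with the ground truth is about $n^{-1/2}$ and needs time of order $\log n$ to grow. A fraction $p$ of outliers can drive most coordinates to zero, and hold them there, in time of order $1/p$. The main difficulty is to show that no pattern of outliers can do better. The force that they exert is discontinuous and is initially almost $\sqrt n$ times as large as the signal. We show that it cannot cancel the signal by a resampling argument for an auxiliary proximal sequence, and we transfer this to the actual iterates by monotonicity.

Section~\ref{sec:related} discusses the closest earlier work, and Section~\ref{sec:prelim} fixes the setting. The two results are proved in Sections~\ref{sec:success} and~\ref{sec:failure}. Section~\ref{sec:conclusion} lists what remains open.

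\subsection{Related works}\label{sec:related}
Apart from~\cite{guan}, two works are closest to ours. The first is by Cai, Lai and Li~\cite{cai}. For data without outliers, they proved the conjecture of Guan and So when $\bu^\star$ has no zero coordinate and the step sizes are $\alpha/(k+1)$ with $\alpha$ small. Their result holds for almost every start in a bounded set and gives no iteration bound. They also showed that a zero coordinate of $\bu^\star$ makes the origin attract an open wedge~\cite[Proposition~3.2]{cai}. Our failure result builds on the mechanism in that example, namely that zero entries of the data pin coordinates at zero. Their example has an entire zero row and fails with positive probability. We alter a vanishing fraction of each row and obtain failure with probability tending to one.

The second is by Fattahi and Sojoudi~\cite{fattahi}, who showed that a regularized rank-one problem has no spurious local minimizer under suitable sparse corruption, provided that the variable and the ground truth are nonnegative. Nonnegativity amounts to knowing the signs of $\bu^\star$. Proposition~\ref{prop:aligned} below is an algorithmic counterpart of their result, and our two theorems show that finding the signs is the bottleneck.

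Other guarantees for factorized $\ell_1$-norm problems are local~\cite{li,charisopoulos,gong} or concern Gaussian measurements rather than observed entries~\cite{ma}. Auxiliary sequences with resampled or omitted coordinates were used to analyze random initialization in smooth problems by Chen et al.~\cite{chen}. There the data are random. Here they are arbitrary, and only the start is random.

\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. The rows of a matrix $\bU$ are $\bu_1,\dots,\bu_n$, and superscripts count iterations. We set $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. The function $\sgn$ is the usual sign with $\sgn(0)=0$, while $\Sign(x):=\{\sgn(x)\}$ for $x\ne0$ and $\Sign(0):=[-1,1]$. These operations and $|\cdot|$ act entrywise. The constant $C$ may change from line to line, and $n$ is always assumed to be sufficiently large.

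We use standard concentration bounds for sub-Gaussian sums and for Lipschitz functions of Gaussian vectors~\cite{blm}. We also use the Efron--Stein inequality~\cite[Theorem~3.1]{blm}. It states that if $\bx$ has independent coordinates and $\bx^{(i)}$ is obtained by resampling the $i$-th one, then $\Var y(\bx)\le\frac12\sum_i\E(y(\bx)-y(\bx^{(i)}))^2$ for every square integrable $y$.

\subsection{The problem and the algorithm}\label{sec:model}
\begin{definition}
A symmetric matrix $\bM\in\R^{n\times n}$ is a $p$-corruption of a symmetric matrix $\bM^\star$ if the two differ in at most $pn$ entries of each row.
\end{definition}

Given such an $\bM$, we minimize $f(\bU):=\frac12\|\bU\bU^{\T}-\bM\|_1$ over $\bU\in\R^{n\times r}$. By the chain rule~\cite[Theorem~10.6]{rw}, the subgradient method reads
\begin{equation}\label{eq:method}
\bU^{k+1}=\bU^k-\alpha_k\bS^k\bU^k,\qquad \bS^k={\bS^k}^{\T}\in\Sign(\bU^k{\bU^k}^{\T}-\bM).
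\end{equation}
A \emph{run} is any sequence satisfying~\eqref{eq:method}. The step sizes are positive, and we consider the conditions
$$
\text{(S1)}\quad\sum_k\alpha_k^2\le n^{-3},\qquad\qquad\text{(S2)}\quad\sup_k\alpha_k\le n^{-3}.
$$
As in~\cite{guan}, step sizes are \emph{diminishing} if $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. We put $\eta_k:=n\alpha_k$ and call $t_k:=\sum_{j<k}\eta_j$ the time of iteration $k$. Condition (S1) says that $\sum_k\eta_k^2\le1/n$, and either condition gives $\eta_k\le n^{-1/2}$.

The rows of $\bU^0$ are $\sigma\bxi_1,\dots,\sigma\bxi_n$, where the $\bxi_i$ are i.i.d. For a \emph{uniform start}, they are uniform in the unit ball of $\R^r$ and we set $\rho_n:=1$. For a \emph{Gaussian start}, they are standard Gaussian and we set $\rho_n:=2\sqrt{\log n}$. In both cases $\max_i\|\bxi_i\|\le\rho_n$ with probability $1-O(n^{-1/2})$ for fixed $r$. The start is \emph{small} if
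\begin{equation}\label{eq:small}
0<(200\rho_n\sigma)^2\le\min_{i,j}|M^\star_{ij}|.
\end{equation}
Dividing $\bU$ by $\sigma$ and the data by $\sigma^2$ maps runs to runs. We therefore take $\sigma=1$ in all proofs.

\begin{definition}\label{def:spread}
Let $\bu^\star\in\R^n$ have no zero coordinate, and let $\tau$ be the $\lceil0.9n\rceil$-th largest of the numbers $|u_i^\star|$. For $\kappa\ge1$, we call $\bu^\star$ $\kappa$-spread if $\sum_i|u_i^\star|^3\le\kappa^3\tau^3n$.
\end{definition}

Sign vectors are $1$-spread. A standard Gaussian vector is $\kappa$-spread for a universal $\kappa$ with probability tending to one.

Both proofs use the following identity, which is checked by expansion. For symmetric $\bS,\bS'$ and $\bD:=\bU-\bU'$,
\begin{equation}\label{eq:identity}
2\langle\bS\bU-\bS'\bU',\bD\rangle=\langle\bS-\bS',\bU\bU^{\T}-\bU'{\bU'}^{\T}\rangle+\langle\bS+\bS',\bD\bD^{\T}\rangle.
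\end{equation}

\section{Global convergence below the threshold}\label{sec:success}
\begin{theorem}\label{thm:success}
There is a universal $c>0$ such that the following holds for every $\kappa\ge1$ and all $n\ge n_0(\kappa)$. Let $r=1$, let $\bu^\star$ be $\kappa$-spread, and let $\bM$ be any $(c/\log n)$-corruption of $\bM^\star=\bu^\star{\bu^\star}^{\T}$. Fix the step sizes and draw a small uniform or Gaussian start. With probability $1-O((\log n)^{-1/4})$, every run has the following properties.
\begin{itemize}
\item[(a)] If the step sizes are diminishing and satisfy (S1) or (S2), then $\bu^k$ converges to $\bu^\star$ or to $-\bu^\star$.
\item[(b)] If $\alpha_k=n^{-3}(1-n^{-3})^k$ and $\sigma\ge\tau e^{-\sqrt n}$, then $\min_\pm\|\bu^k\pm\bu^\star\|\le C_\kappa\sqrt n\,(1-n^{-3})^k\|\bu^\star\|$ for all $k$, where $C_\kappa$ depends only on $\kappa$.
\end{itemize}
\end{theorem}

Part (b) gives relative error $\varepsilon$ in $O(n^3\log(n/\varepsilon))$ iterations; we have not optimized the exponent.

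Throughout this section, $p:=c/\log n$ with $c\le10^{-4}$, and the constants $C$ are universal and independent of $c$. After flipping signs of coordinates, we may assume that $\ba:=\bu^\star$ is positive. Then $\min_ia_i\ge200\rho_n$ by~\eqref{eq:small}. Let $\bO$ be the $0$--$1$ matrix that marks the corrupted entries. Its row sums, and hence its spectral norm, are at most $pn$. We call a pair $(i,j)$ \emph{clean} if $\Omega_{ij}=0$.

\subsection{The response of the outliers to a shift}
We first separate the effect of the outliers. Define
$$
h(\bu):=\frac1n\sum_{i,j}\Omega_{ij}(u_iu_j-M_{ij})_+,\qquad N(\bu):=\frac{\|\bO|\bu|\|_\infty}{pn}\le\|\bu\|_\infty.
$$
The subgradients of $h$ at $\bu$ are the vectors $\frac2n\bA\bu$ with $\bA$ symmetric and $A_{ij}\in\frac12\Omega_{ij}(1+\Sign(u_iu_j-M_{ij}))$. Since $\Sign$ is monotone, \eqref{eq:identity} shows that for $\bv\in\partial h(\bu)$ and $\bv'\in\partial h(\bu')$,
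\begin{equation}\label{eq:mono}
\langle\bv-\bv',\bu-\bu'\rangle\ge-2p\|\bu-\bu'\|^2,\qquad\|\bv\|_\infty\le2pN(\bu).
\end{equation}
Let $\be:=n^{-1/2}(1,\dots,1)^{\T}$ and $m_k:=\langle\be,\bu^k\rangle$. If $\|\bu^k\|_\infty<\min_ia_i$, then $S^k_{ij}=-1$ on all clean pairs, and
\begin{equation}\label{eq:box}
\bu^{k+1}=\bu^k+\eta_k(m_k\be-\bv^k),\qquad\bv^k\in\partial h(\bu^k).
\end{equation}
The signal $m_0$ is of order one, while $\|\bv^0\|$ can be of order $p\sqrt n$. A norm bound on $\bv^k$ is therefore of no use at first.

Instead, we study the motion caused by the outliers alone. For $\bx\in\R^n$, set
$$
\bz^0:=\bx,\qquad\bz^{k+1}:=\operatorname*{arg\,min}_{\bz}\Big\{h(\bz)+\frac{\|\bz-\bz^k\|^2}{2\eta_k}\Big\},\qquad y_k(\bx):=\langle\be,\bz^k-\bx\rangle.
$$
The minimizer is unique because $h+p\|\cdot\|^2$ is convex, and it satisfies $\bz^k-\bz^{k+1}\in\eta_k\partial h(\bz^{k+1})$. The function $y_k$ is continuous, and it is odd because $h$ is even. The next lemma says that this motion nearly preserves a shift along $\be$, even a shift far smaller than the motion itself.

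\begin{lemma}\label{lem:shift}
Let $\bxi:=(\xi_1,\dots,\xi_n)^{\T}$. If $t_k\le3\log n$ and $p^{1/4}\le|b|\le\sqrt n$, then
$$
|\E\,y_k(\bxi+b\be)|\le Cpt_k|b|\qquad\text{and}\qquad\Var y_k(\bxi+b\be)\le Cpt_k^2.
$$
\end{lemma}

\begin{proof}
Put $e_j:=\|\bz^j-\bx\|_\infty$. By~\eqref{eq:mono}, $e_{j+1}\le e_j+2p\eta_j(N(\bx)+e_{j+1})$. Since $pt_k\le1$, this gives
\begin{equation}\label{eq:displacement}
\|\bz^j-\bx\|_\infty\le Cpt_jN(\bx)\qquad\text{for }j\le k.
\end{equation}

Now let $\bx$ and $\bx'$ agree outside a set $\bbK$, and let $\bz^j$ and ${\bz'}^j$ be the corresponding sequences. Put $\bar N:=1+N(\bx)+N(\bx')$. Let $\omega_i:=1+|x_i|+|x_i'|$ for $i\in\bbK$ and $\omega_i:=0$ otherwise. By~\eqref{eq:displacement}, $|z_i^j|+|{z'_i}^j|\le C\bar N\omega_i$ for $i\in\bbK$.

Let $\bdd^j$ be the restriction of $\bz^j-{\bz'}^j$ to the complement of $\bbK$. Split the two subgradients in its update according to whether the column index of $\bA$ lies in $\bbK$. The part outside $\bbK$ satisfies the first inequality in~\eqref{eq:mono}, applied to the principal submatrix. The part inside $\bbK$ has norm at most $C\bar N\|\bO\bd\omega\|/n$. Taking the inner product of the update with $\bdd^{j+1}$ yields
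$$
(1-2p\eta_j)\|\bdd^{j+1}\|\le\|\bdd^j\|+C\eta_j\bar N\|\bO\bd\omega\|/n.
$$
We sum this from $\bdd^0=\bd0$ and use~\eqref{eq:displacement} for the coordinates in $\bbK$. The result is
\begin{equation}\label{eq:resample}
|y_k(\bx)-y_k(\bx')|\le Ct_k\bar N\left(\frac{p|\bbK|}{\sqrt n}+\frac{\|\bO\bd\omega\|}{n}\right).
\end{equation}

We have $N(\bxi+b\be)\le N(\bxi)+1$ and $\E N(\bxi)^4\le C$. The latter is trivial for a uniform start. For a Gaussian start, it follows from $\Pr(N(\bxi)>1+s)\le ne^{-pns^2/2}$.

For the variance, take $\bx=\bxi+b\be$ and resample coordinate $i$. The right side of~\eqref{eq:resample} is at most $Ct_k\bar N\omega_i\sqrt{p/n}$, whose second moment is at most $Cpt_k^2/n$. The Efron--Stein inequality gives the claim.

For the mean, let $\delta:=b/\sqrt n$ and let $\varrho$ be the density of $\xi_1$. Independently in each coordinate, couple $\bx=\bxi+b\be$ maximally with a vector $\bx'$ that has the law of $\bxi$. Let $\bbK$ be the set where they differ. The $\omega_i$ are independent, and for both densities
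$$
\Pr(i\in\bbK)\le\E\omega_i\le\E\omega_i^2\le3\int(1+s^2)|\varrho(s-\delta)-\varrho(s)|\,ds\le C|\delta|.
$$
Since $pn|\delta|\ge1$, it follows that $\E|\bbK|^2\le C(n\delta)^2$ and $\E\|\bO\bd\omega\|^2\le Cn(pn\delta)^2$. By oddness, $\E\,y_k(\bx')=0$. Now~\eqref{eq:resample} and the Cauchy--Schwarz inequality give $|\E\,y_k(\bx)|\le Ct_kp\sqrt n|\delta|$.
\end{proof}

\subsection{Escape from the spurious stationary points}
We next show that the method finds all the signs of $\bu^\star$ in logarithmic time. The actual iterates receive their shift gradually, in an amount that depends on the run. We handle this by measuring their distance to auxiliary sequences that receive a larger shift at time zero.

\begin{proposition}\label{prop:escape}
Let $c$ be sufficiently small. Suppose that (S1) or (S2) holds and that $\sum_k\eta_k>3\log n$. With probability $1-O(p^{1/4})$, every run has an index $k$ with $t_k\le3\log n$ for which $\bu=\bu^k$ or $\bu=-\bu^k$ satisfies
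$$
\min_iu_i\ge\tfrac12\|\bu\|_\infty\qquad\text{and}\qquad9\rho_n\le\|\bu\|_\infty\le13\rho_n.
$$
\end{proposition}

\begin{proof}
Under either condition, $\sum_{k:\,t_k\le3\log n}\eta_k^2\le1/n$.

\emph{Step 1: the good event.} Call $b$ a \emph{test value} if $|b|=2^lp^{1/4}\le\sqrt n$ for an integer $l\ge0$. Write $y_k(b):=y_k(\bxi+b\be)$ and $\tilde y_k(b):=y_k(b)-\E\,y_k(b)$. For $t_k\le2\log n$, let $\nu_k\ge0$ be given by
$$
\nu_k^2:=\sum\big\{\tilde y_k(b)^2/b^2:\ b\text{ is a test value and }|b|\ge p^{1/4}e^{t_k/2}\big\}.
$$
Lemma~\ref{lem:shift} gives $\E\nu_k^2\le C\sqrt p\,t_k^2e^{-t_k}$. Put $\eta_{-1}:=0$. By Markov's inequality and the Berry--Esseen theorem, with probability $1-O(p^{1/4})$ we have
\begin{equation}\label{eq:good}
\|\bxi\|_\infty\le\rho_n,\qquad|m_0|\ge p^{1/4},\qquad\sum_{k:\,t_k\le2\log n}(\eta_{k-1}+\eta_k)\nu_k^2\le p^{1/4}.
\end{equation}
The rest of the proof is deterministic.

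\emph{Step 2: it suffices to reach $|m_k|\ge\sqrt{pn}$ by time $2\log n$.} Let $\hat\bu^k:=\bu^k-m_k\be$, so that $\|\hat\bu^0\|_\infty\le2\rho_n$. As long as $\|\hat\bu^k\|_\infty\le3\rho_n$ and $|m_k|<9\rho_n\sqrt n$, the update~\eqref{eq:box} applies and $\|\bv^k\|_\infty\le24p\rho_n$. Each such step increases $\|\hat\bu^k\|_\infty$ by at most $48p\rho_n\eta_k$. Hence $\|\hat\bu^k\|_\infty\le3\rho_n$ up to and including the first index at which $|m_k|\ge9\rho_n\sqrt n$ or $t_k>3\log n$.

Before that index, $\|\bv^k\|\le48\sqrt c\sqrt{pn}\le\frac12\sqrt{pn}$. Thus $|m_k|\ge\sqrt{pn}$ implies $|m_{k+1}|\ge(1+\eta_k/2)|m_k|$. After an additional time $O(\log\log n)$, the number $|m_k|/\sqrt n$ enters $[9\rho_n,10\rho_n]$. Together with $\|\hat\bu^k\|_\infty\le3\rho_n$, this gives the conclusion.

\emph{Step 3: growth of the signal.} Suppose, for a contradiction, that $|m_k|<\sqrt{pn}$ whenever $t_k\le2\log n$. We take $m_0>0$, as the other case is symmetric. Define the accumulated shift $s_k:=m_0+\sum_{j<k}\eta_jm_j$, which would equal $m_k$ without outliers. For a universal $K\ge2$ chosen below, put $\zeta_k:=2K\nu_k$. We claim that
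\begin{equation}\label{eq:claim}
s_k>0\quad\text{and}\quad|m_k-s_k|\le\big(\tfrac14+\zeta_k\big)s_k\qquad\text{whenever }t_k\le2\log n.
\end{equation}
This holds for $k=0$. Assume it for all $j<k$.

We have $s_{j+1}=(1+\eta_j\gamma_j)s_j$, where $\gamma_j:=m_j/s_j$ satisfies $|\gamma_j-1|\le\frac14+\zeta_j\le\frac12+\zeta_j^2$. By~\eqref{eq:good}, $\sum_j\eta_j\zeta_j^2=o(1)$, and so $\sum_{j<k}(\eta_j\gamma_j)^2=o(1)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get $s_k>0$ and
\begin{equation}\label{eq:exp}
s_j\le2s_ke^{-(t_k-t_j)/2}\qquad\text{for all }j\le k.
\end{equation}
Consequently,
\begin{equation}\label{eq:sums}
m_0\le2s_k,\qquad\sum_{j<k}\eta_j|m_j|\le7s_k,\qquad\sum_{j<k}\eta_jm_j^2\le13s_k^2,\qquad\tfrac12p^{1/4}e^{t_k/2}\le s_k\le8\sqrt{pn}.
\end{equation}
The last upper bound is clear if $t_k<3$. Otherwise, choose $j$ with $3\le t_k-t_j\le4$ and note that $s_k\le s_j+4\sqrt{pn}\le\frac12s_k+4\sqrt{pn}$.

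By~\eqref{eq:sums}, there are test values $b$ of both signs with $Ks_k\le|b|\le2Ks_k$, and they satisfy $|b|\ge p^{1/4}e^{t_k/2}$. Fix one, start the auxiliary sequence at $\bxi+b\be$, and put $\bdd^j:=\bu^j-\bz^j$. Write $\bz^{j+1}=\bz^j-\eta_j\bv'$ with $\bv'\in\partial h(\bz^{j+1})$, and let $\tilde\bdd:=\bu^j-\bz^{j+1}$. Then $\bdd^{j+1}=\tilde\bdd+\eta_j(m_j\be-\bv^j)$ and $\bdd^j=\tilde\bdd-\eta_j\bv'$, so
$$
\|\bdd^{j+1}\|^2-\|\bdd^j\|^2=2\eta_j\langle\tilde\bdd,m_j\be-\bv^j+\bv'\rangle+\eta_j^2\|m_j\be-\bv^j\|^2-\eta_j^2\|\bv'\|^2.
$$
By~\eqref{eq:mono}, $\langle\tilde\bdd,\bv'-\bv^j\rangle\le2p\|\tilde\bdd\|^2\le4p\|\bdd^j\|^2+4p\eta_j^2\|\bv'\|^2$. Also $\|m_j\be-\bv^j\|^2\le3pn$. Therefore
$$
\|\bdd^{j+1}\|^2\le(1+8p\eta_j)\|\bdd^j\|^2+2\eta_jm_j\big(m_j-m_0-b-y_{j+1}(b)\big)+3pn\eta_j^2.
$$

We unroll this inequality from $\|\bdd^0\|^2=b^2$. All products of the factors $1+8p\eta_j$ lie in $[1,1+Cc]$. Lemma~\ref{lem:shift} gives $|\E\,y_{j+1}(b)|\le Cc|b|$, and~\eqref{eq:good} gives $\sum_{j<k}\eta_j\tilde y_{j+1}(b)^2\le p^{1/4}b^2\le cb^2$. Moreover, $pn\sum_{j<k}\eta_j^2\le p\le cb^2$. Using~\eqref{eq:sums}, $s_k\le|b|$ and $2|m_j\tilde y_{j+1}|\le m_j^2+\tilde y_{j+1}^2$, we obtain
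$$
\|\bdd^k\|^2\le b^2-2b(s_k-m_0)+C(s_k^2+cb^2).
$$
On the other hand,
$$
\|\bdd^k\|^2\ge\langle\be,\bdd^k\rangle^2=(m_k-m_0-b-y_k(b))^2\ge b^2-2b(m_k-m_0-y_k(b)).
$$
We compare the two bounds, use $|y_k(b)|\le(Cc+\nu_k)|b|$, and give $b$ the sign of $s_k-m_k$. This shows that
$$
|m_k-s_k|\le C_1\Big(\frac{s_k^2}{|b|}+c|b|\Big)+\nu_k|b|\le\Big(\frac{C_1}K+2C_1Kc+\zeta_k\Big)s_k,
$$
where $C_1\ge1$ depends on neither $K$ nor $c$. The choices $K:=8C_1$ and $c\le1/(16C_1K)$ prove~\eqref{eq:claim}.

Hence~\eqref{eq:sums} holds whenever $t_k\le2\log n$. Its last pair of inequalities is impossible for $t_k\ge2\log n-1$. This is the required contradiction.
\end{proof}

\subsection{Convergence once the signs are known}
The remaining phase is deterministic and tolerates a constant fraction of outliers. It rests on a Lyapunov function that does not involve $\bM$.

\begin{proposition}\label{prop:aligned}
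For every $\kappa\ge1$, there are $p_0,c_1>0$ such that the following holds for all large $n$. Let $\ba$ be positive and $\kappa$-spread, let $\bM$ be a $p_0$-corruption of $\ba\ba^{\T}$, and assume (S1) or (S2). Consider a run with
$$
\min_iu_i^0\ge\tfrac12\|\bu^0\|_\infty\qquad\text{and}\qquad0<\|\bu^0\|_\infty<\tau/11.
$$
Then $\|\bu^k\|\le4\kappa\tau\sqrt n$ for all $k$. Moreover, there is a function $W$ with $c_1\|\bu-\ba\|^2\le W(\bu)\le\|\bu-\ba\|^2$ such that $W_k:=W(\bu^k)$ satisfies
\begin{equation}\label{eq:descent}
W_{k+1}\le W_k-c_1\tau\eta_k\sqrt{W_k}+16\kappa^2\tau^2n\eta_k^2\qquad\text{whenever }t_k\ge3\log(\tau/\|\bu^0\|_\infty).
\end{equation}
If the step sizes are diminishing, then $\bu^k\to\ba$.
\end{proposition}

\begin{proof}
We drop the iteration index when possible and write $\bg:=\bS\bu$.

\emph{Step 1: growth.} Let $\bbH:=\{i:a_i\ge\tau\}$, so that $|\bbH|\ge0.9n$. Let $R:=\|\bu\|_\infty$. We claim that the inequalities
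$$
\min_{i\in\bbH}u_i\ge R/2\qquad\text{and}\qquad\min_iu_i\ge-\tau/\sqrt n
$$
are preserved by each step taken while $R<\tau/11$. Put $\mu:=\frac1n\sum_{j\in\bbH}u_j\ge0.45R$. For every $i$, we have $|g_i|/n\le\min\{R,\mu+0.1R\}$. If $i\in\bbH$ or $u_i\le0$, then $S_{ij}=-1$ for all clean pairs with $j\in\bbH$. For such $i$ and $p_0\le0.005$,
$$
-g_i/n\ge\mu-0.11R\ge\max\{0.34R,\tfrac12(\mu+0.1R)\}.
$$
This proves the claim. It also shows that $\min_{i\in\bbH}u_i$ grows by a factor of at least $e^{\eta_k/3}$ per step. So $R$ enters $[\tau/11,\tau/10]$ no later than the first index covered by~\eqref{eq:descent}. Call the index of entry $k_1$. If there is none, nothing remains to be proved.

\emph{Step 2: the Lyapunov function.} Define
$$
\phi_i(s):=\begin{cases}\dfrac{s-a_i}{s+a_i},&s>0,\\[4pt]1,&s\le0,\end{cases}\qquad V(\bu):=\sum_i\int_{a_i}^{u_i}s\,\phi_i(s)\,ds,\qquad W(\bu):=V(\bu)+\frac\epsilon2\|\bu-\ba\|^2,
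$$
where $\epsilon\in(0,1)$ is small and depends only on $\kappa$. The integrand is $1$-Lipschitz, nonpositive for $s\le a_i$ and nonnegative for $s\ge a_i$. Hence $0\le V(\bu)\le\frac12\|\bu-\ba\|^2$, and $\nabla W$ is $2$-Lipschitz. Moreover,
\begin{equation}\label{eq:integral}
\max\Big\{-\tfrac12\min\{|u_i|,a_i\}^2,\ \tfrac12u_i^2-2a_i|u_i|\Big\}\le\int_0^{u_i}s\,\phi_i(s)\,ds\le\tfrac12u_i^2,
\end{equation}
and the integral is at most $-\frac9{22}u_i^2$ if $0\le u_i\le a_i/10$. With $\gamma:=10^{-4}$, Step~1 therefore gives
$$
V(\bu^{k_1})-V(\bd0)\le\big(-\tfrac9{22}\cdot\tfrac{0.9}4+0.05\big)nR^2\le-3\gamma\tau^2n.
$$
Since $\|\ba\|\le\kappa\tau\sqrt n$, we have $W_{k_1}\le V(\bd0)-2\gamma\tau^2n$ for small $\epsilon$. In particular, $\bu^{k_1}$ lies in
$$
\mathbb S:=\{\bu:\ W(\bu)\le V(\bd0)-\gamma\tau^2n,\ \min_iu_i\ge-4\kappa\tau/\sqrt n\}.
$$

Let $\bu\in\mathbb S$. The two lower bounds in~\eqref{eq:integral} give $\|\bu\|\le4\|\ba\|$ and
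$$
2\gamma\tau^2n\le\sum_i|u_i|^{1/2}a_i^{3/2}\le(\|\bu\|_1\kappa^3\tau^3n)^{1/2}.
$$
Thus $4\gamma^2\kappa^{-3}\tau n\le\|\bu\|_1\le4\kappa\tau n$. For small $p_0$ and large $n$, it follows that
\begin{equation}\label{eq:mass}
\max_i\sum_j\Omega_{ij}|u_j|\le\sqrt{p_0n}\,\|\bu\|\le\frac{\|\bu\|_1}{20}\qquad\text{and}\qquad\sum_{j:\,u_j<0}|u_j|\le\frac{\|\bu\|_1}{20}.
\end{equation}

\emph{Step 3: descent on $\mathbb S$.} Write $\phi_i:=\phi_i(u_i)$ and $\bw:=\nabla V(\bu)=(u_i\phi_i)$. Then
$$
\langle\bg,\bw\rangle=\frac12\sum_{i,j}S_{ij}u_iu_j(\phi_i+\phi_j).
$$
If $u_i,u_j>0$, then $\phi_i+\phi_j=2(u_iu_j-a_ia_j)/((u_i+a_i)(u_j+a_j))$. If $u_iu_j<0$, then $\phi_i+\phi_j\ge0$. Hence the summand equals $|u_iu_j||\phi_i+\phi_j|$ for every clean pair whose coordinates are not both negative.

Next we use the classical inequality $\E|X+X'|\ge\E|X|$ for i.i.d.\ $X,X'$. It holds because $|x+x'|=\max\{|x|,|x'|\}+\sgn(xx')\min\{|x|,|x'|\}$, and the last term is a positive semidefinite kernel. With weights proportional to $|u_i|$, it gives $\sum_{i,j}|u_iu_j||\phi_i+\phi_j|\ge\|\bu\|_1\|\bw\|_1$. Each exceptional pair loses at most $2|u_iu_j|(|\phi_i|+|\phi_j|)$. By~\eqref{eq:mass},
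\begin{equation}\label{eq:first}
\langle\bg,\bw\rangle\ge0.3\|\bu\|_1\|\bw\|_1.
\end{equation}

Now fix $i$ with $u_i\ne a_i$, and note that $|\phi_i|=|u_i-a_i|/(|u_i|+a_i)$. If $(i,j)$ is clean and $|\phi_j|<|\phi_i|$, then $u_j>0$ and $S_{ij}=\sgn(u_i-a_i)$. The sum of $|u_j|$ over the indices with $|\phi_j|\ge|\phi_i|$ is at most $\|\bw\|_1/|\phi_i|$. By~\eqref{eq:mass} again,
$$
g_i(u_i-a_i)\ge0.9\|\bu\|_1|u_i-a_i|-2\|\bw\|_1(|u_i|+a_i).
$$
Summing over $i$ gives $\langle\bg,\bu-\ba\rangle\ge0.9\|\bu\|_1\|\bu-\ba\|_1-10\kappa\tau n\|\bw\|_1$. For small $\epsilon$, the last term is absorbed by~\eqref{eq:first}. So $\langle\bg,\nabla W(\bu)\rangle\ge c_1\tau n\sqrt{W(\bu)}$ for some $c_1\in(0,\epsilon/2]$. As $\|\bg\|^2\le n\|\bu\|_1^2$, the inequality in~\eqref{eq:descent} holds whenever $\bu^k\in\mathbb S$. It implies
\begin{equation}\label{eq:max}
W_{k+1}\le\max\Big\{W_k-\tfrac12c_1\tau\eta_k\sqrt{W_k},\ C_\kappa\tau^2n^2\eta_k^2\Big\}.
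\end{equation}

\emph{Step 4: invariance and convergence.} We show by induction that $\bu^k\in\mathbb S$ for $k\ge k_1$. By~\eqref{eq:mass}, a nonpositive coordinate increases. A positive one moves by at most $4\kappa\tau/\sqrt n$. So the second constraint of $\mathbb S$ is preserved. Under (S1), the error terms in~\eqref{eq:descent} sum to at most $16\kappa^2\tau^2$. Under (S2), the second entry in~\eqref{eq:max} is at most $C_\kappa\tau^2/n^2$. In both cases $W_k\le W_{k_1}+\gamma\tau^2n$, which is the first constraint.

Finally, let the step sizes be diminishing and fix $\varepsilon>0$. The second entry in~\eqref{eq:max} is eventually below $\varepsilon$. From then on $W_k$ cannot stay above $\varepsilon$, because $\sum_k\eta_k=\infty$. Once it is at most $\varepsilon$, it remains so.
\end{proof}

\subsection{Assembling the pieces}
\begin{proof}[Proof of Theorem~\ref{thm:success}]
Since $13\rho_n<\tau/11$, Proposition~\ref{prop:escape} provides an iterate from which Proposition~\ref{prop:aligned} applies, possibly after negating the run. This proves (a).

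For (b), put $q:=1-n^{-3}$. Condition (S1) holds, and $t_k=n(1-q^k)$. Since $\tau\le e^{\sqrt n}$ in our normalization, the inequality in~\eqref{eq:descent} holds from an index $k_2$ with $t_{k_2}\le3\log n+3\sqrt n+1\le n/2$. Thus $q^{k_2}\ge\frac12$. Let $R_k:=\frac14c_1\tau nq^k$. Then $W_{k_2}\le25\kappa^2\tau^2n\le R_{k_2}^2$. The right side of~\eqref{eq:descent} is convex in $\sqrt{W_k}$, so $W_k\le R_k^2$ implies
$$
W_{k+1}\le(1-4n^{-3})R_k^2+n^{-3}R_k^2\le R_{k+1}^2.
$$
As $\|\ba\|\ge\tau\sqrt{0.9n}$, this gives (b) for $k\ge k_2$. For earlier indices, (b) follows from $\|\bu^k\|\le4\kappa\tau\sqrt n$ and $q^k\ge\frac12$.
\end{proof}

\section{Failure above the threshold}\label{sec:failure}
We now show that the order $n/\log n$ cannot be improved for a uniform start. The construction does not use the rank of the target.

\begin{theorem}\label{thm:failure}
Fix $r\ge1$. There is a constant $C_r$ such that the following holds for all large $n$. Let
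$$
p:=\frac{C_r}{\log n}\quad\text{for a uniform start},\qquad p:=\frac{C_r\log\log n}{\log n}\quad\text{for a Gaussian start}.
$$
Every symmetric $\bM^\star$ without zero entries has a $p$-corruption $\bM$, with $M_{ij}\in\{0,\pm M^\star_{ij}\}$, that has the following property. For every $\sigma$ satisfying~\eqref{eq:small}, with probability $1-o(1)$, every run whose step sizes satisfy (S1) obeys
$$
|(\bU^k{\bU^k}^{\T})_{ij}|\le10^{-4}|M^\star_{ij}|\qquad\text{for all }i,j,k.
$$
If also $\sum_k\alpha_k=\infty$, then $\bU^k$ converges to a local minimizer of $f$ with value $f(\bd0)$.
\end{theorem}

The event in the theorem does not depend on the step sizes, so they may be chosen adaptively. In this section, constants may depend on $r$.

A zero entry of $\bM$ contributes $|\langle\bu_i,\bu_j\rangle|$ to the objective and shrinks both rows. We arrange the zeros so that all rows outside a small set vanish before the signal has grown. That set is small enough for its whole diagonal block to be corrupted, and its rows then hold all the others at zero.

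\subsection{A schedule for erasing the start}
For a unit vector $\be\in\R^r$ and $\theta\ge0$, put
$$
\Psi(\theta):=\Pr(\|\bxi_1\|>\theta),\qquad\varphi(\theta):=\E\left[(\|\bxi_1\|-\theta)_+\frac{|\langle\be,\bxi_1\rangle|}{\|\bxi_1\|}\right].
$$
By rotational invariance, $\varphi$ does not depend on $\be$, and $\varphi'=-c_r\Psi$ for a constant $c_r>0$.

A \emph{schedule} consists of positive fractions $\beta_1,\dots,\beta_L$ with sum one, a symmetric matrix $(P_{lj})\in[0,1]^{L\times L}$ with $P_{LL}=0$, and a time $T$. The fractions will be the sizes of groups of rows, and $P_{lj}$ will be the density of zeros between two groups. The schedule determines nondecreasing thresholds $\theta_l$ and a surviving fraction $\pi$ by
$$
\dot\theta_l=\sum_{j=1}^LP_{lj}\beta_j\varphi(\theta_j),\qquad\theta_l(0)=0,\qquad\pi(t):=\sum_{l<L}\beta_l\Psi(\theta_l(t)).
$$

\begin{lemma}\label{lem:schedule}
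If $C_r$ is sufficiently large, there is a schedule with the following properties.
\begin{itemize}
\item[(a)] $L,T\le\log^4n$, $p^2\le\beta_L\le p/4$, and $\sum_jP_{lj}\beta_j\le p/4$ for all $l$.
\item[(b)] $\theta_l(T)\ge\rho_n$ and $P_{lL}\beta_L\varphi(\theta_L(T))\ge2p^5$ for all $l<L$.
\item[(c)] $\Lambda:=\int_0^T(\pi+\sqrt{\pi\beta_L})\,dt\le\frac1{50}\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Uniform start.} Here $0<\varphi\le1$ on $[0,1)$ and $\varphi=0$ on $[1,\infty)$. By dominated convergence, there is a constant $\lambda\ge2$ with
\begin{equation}\label{eq:lambda}
\int_0^1\frac{d\theta}{\lambda\varphi(\theta)+\varphi(1/2)/8}\le\frac1{16}.
\end{equation}
Let $L$ be minimal with $\lambda^{1-L}\le p/4$. Put $\beta_l:=\beta_1\lambda^{1-l}$, where $\beta_1\in[\frac12,1]$ normalizes the sum. For $l<L$, define
$$
q_l:=\frac p8\Big(\frac2\lambda\Big)^{l-1},\qquad T_l:=\frac\lambda{16q_l},\qquad P_{ll}:=\frac{q_l}{\beta_l},\qquad P_{l,l+1}:=\frac{q_l}{8\beta_l}.
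$$
Set $P_{lL}:=p^3$ for $l\le L-2$, extend symmetrically, and let all other entries be zero. Put $T:=T_{L-1}\le2\lambda/p^2$. Since $\beta_l\ge p/8$ for $l<L$ and $\beta_L\ge p/(8\lambda)$, this is a schedule that satisfies (a).

Fix $l<L$. From $\dot\theta_l\ge q_l\varphi(\theta_l)$ we get $q_l\int_0^\infty\varphi(\theta_l)\,dt\le1$. Hence group $l$ contributes at most $\frac18$ to $\theta_{l+1}$. Up to time $T_l$, the terms with $P_{l+1,l+1}$ and $P_{l+1,l+2}$, if present, contribute at most $2q_{l+1}T_l=\frac14$. The entries equal to $p^3$ contribute at most $p^3T\le\frac18$. So $\theta_{l+1}\le\frac12$ on $[0,T_l]$, and on this interval
$$
\dot\theta_l\ge\frac{q_l}\lambda\big(\lambda\varphi(\theta_l)+\varphi(1/2)/8\big).
$$
By~\eqref{eq:lambda}, $\theta_l(T_l)\ge1$. Since $P_{lL}\ge p^3$ and $\theta_L(T)\le\frac12$, property (b) follows. Finally,
$$
\int_0^T\pi\,dt\le\sum_{l<L}\beta_lT_l\le\frac\lambda p\qquad\text{and}\qquad\beta_LT\le\frac\lambda p.
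$$
Thus $\Lambda\le3\lambda/p$, which gives (c).

\emph{Gaussian start.} Take $L:=2$, $\beta_2:=p/4$, $q:=p/8$ and $\vartheta:=10\sqrt{\log(1/p)}$. Define
$$
P_{11}:=\frac q{\beta_1},\qquad P_{12}:=\frac q{2\vartheta\beta_1},\qquad\delta:=\frac{q\beta_2\varphi(1)}{2\vartheta}\ge p^3,\qquad T:=\frac{\rho_n}\delta.
$$
The Gaussian tail bound gives $\int_\vartheta^\infty(\varphi+\sqrt\Psi)\,d\theta\le\delta$. As long as $\theta_2\le1$, we have $\dot\theta_1\ge q\varphi(\theta_1)+\delta$, and therefore
$$
\theta_2(t)=\frac q{2\vartheta}\int_0^t\varphi(\theta_1(s))\,ds\le\frac1{2\vartheta}\int_0^\infty\frac{q\varphi}{q\varphi+\delta}\,d\theta\le\frac{\vartheta+1}{2\vartheta}<1.
$$
So $\theta_2<1$ at all times, and (a) and (b) follow. Next,
$$
\int_0^T\pi\,dt\le\int_0^\infty\frac\Psi{q\varphi+\delta}\,d\theta=\frac1{c_rq}\log\Big(1+\frac{q\varphi(0)}\delta\Big).
$$
Splitting at the time when $\theta_1=\vartheta$ gives $\int_0^T\sqrt{\pi\beta_2}\,dt\le\int_0^T\pi\,dt+\beta_2\vartheta/\delta+1$. Hence $\Lambda\le Cp^{-1}\log(1/p)$, which gives (c).
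\end{proof}

\subsection{The iterates follow the schedule}
Partition $[n]$ into groups $\bbG_l$ of sizes $\beta_ln+O(L)$. Put $\bbB:=\bbG_L$ and $\bbA:=[n]\setminus\bbB$. There is a loopless graph on $[n]$, with neighborhoods $\bbZ_i$ and no edge inside $\bbB$, such that
$$
\big||\bbZ_i\cap\bbG_j|-P_{lj}\beta_jn\big|\le n^{0.55}\qquad\text{for all }l,j\text{ and }i\in\bbG_l.
$$
Indeed, by Hoeffding's inequality, a random graph with edge probabilities $P_{lj}$ has this property with positive probability. Fix such a graph and define
$$
M_{ij}:=\begin{cases}0,&j\in\bbZ_i,\\-|M^\star_{ij}|,&i,j\in\bbB,\\M^\star_{ij},&\text{otherwise}.\end{cases}
$$
By Lemma~\ref{lem:schedule}(a), this is a $p$-corruption. For $j\notin\bbZ_i$, put $J_{ij}:=-\sgn(M_{ij})$, which equals $1$ on $\bbB\times\bbB$. If all rows of $\bU^k$ have norm at most $2\rho_n$, then~\eqref{eq:small} gives $S^k_{ij}=J_{ij}$ for $j\notin\bbZ_i$.

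Our reference trajectory $\bar\bU(t)$ has the rows
$$
\bar\bu_i(t):=(\|\bxi_i\|-\theta_l(t))_+\frac{\bxi_i}{\|\bxi_i\|},\qquad i\in\bbG_l,\quad0\le t\le T.
$$
With probability $1-o(1)$, we have $\max_i\|\bxi_i\|\le\rho_n$ and, for all $t\le T$, all $l$, all $i\in\bbG_l$ and all unit vectors $\be$,
\begin{align}
\Big\|\sum_{j\notin\bbZ_i}J_{ij}\bar\bu_j(t)\Big\|&\le n^{0.6},\label{eq:e1}\\
\Big\|\sum_{j\in\bbZ_i}\sgn\langle\bxi_i,\bxi_j\rangle\,\bar\bu_j(t)-n\dot\theta_l(t)\frac{\bxi_i}{\|\bxi_i\|}\Big\|&\le n^{0.6},\label{eq:e2}\\
\sum_{j\in\bbZ_i\cap\bbB}|\langle\be,\bar\bu_j(t)\rangle|&\ge p^5n\quad\text{if }i\in\bbA,\label{eq:e3}\\
|\{j\in\bbA:\bar\bu_j(t)\ne\bd0\}|&\le n\pi(t)+n^{0.6}.\label{eq:e4}
\end{align}
To see this, first compute the means. The sum in~\eqref{eq:e1} has mean zero. Conditionally on $\bxi_i$, the vector in~\eqref{eq:e2} has a mean of norm $O(Ln^{0.55})$, by rotational invariance and the equation for $\theta_l$. The sum in~\eqref{eq:e3} has mean at least $2p^5n-O(n^{0.55})$, and the count in~\eqref{eq:e4} has mean $n\pi(t)+O(L^2)$. Each sum has at most $n$ independent sub-Gaussian terms, so it deviates from its mean by $n^{0.55}$ with probability at most $Ce^{-n^{0.1}/C}$. We take a union bound over $i$ and over grids of mesh $1/n$ in $t$ and $\be$. Between grid points, the first three quantities are $O(n\rho_n)$-Lipschitz, the count is monotone, and $\pi$ is Lipschitz.

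We work on this event from now on. Note that $\bar\bu_i(T)=\bd0$ for all $i\in\bbA$.

\begin{proposition}\label{prop:track}
Consider a run satisfying (S1), and let $k_1\le\infty$ be the first index with $t_{k_1}\ge T$. For all finite $k\le k_1$,
$$
\|\bU^k-\bar\bU(\min\{t_k,T\})\|\le n^{0.2}\qquad\text{and}\qquad\max_i\|\bu_i^k\|\le(1+o(1))\rho_n.
$$
\end{proposition}

Weak convexity alone would let errors grow by a factor $e^T$, which is far too large. The proof shows that only the surviving rows amplify errors.

\begin{proof}
Let $\bar S_{ij}:=\sgn\langle\bar\bu_i,\bar\bu_j\rangle$ for $j\in\bbZ_i$, and $\bar S_{ij}:=J_{ij}$ otherwise. By~\eqref{eq:e1} and~\eqref{eq:e2}, for almost every $t$,
\begin{equation}\label{eq:residual}
\Big\|\frac{d}{dt}\bar\bU+\frac1n\bar\bS\bar\bU\Big\|\le2n^{0.1}.
\end{equation}

Suppose that $\bU$ has rows of norm at most $2\rho_n$ and that $\bD:=\bU-\bar\bU(t)$ satisfies $\|\bD\|\le n^{0.2}$. Let $\bS$ be a symmetric element of $\Sign(\bU\bU^{\T}-\bM)$. We claim that
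\begin{equation}\label{eq:restricted}
\frac1n\langle\bS\bU-\bar\bS\bar\bU,\bD\rangle\ge-\chi(t)\|\bD\|^2,\qquad\chi:=2(\pi+\sqrt{\pi\beta_L})+n^{-0.1}.
\end{equation}
Call $i\in\bbA$ \emph{erased} if $\bar\bu_i=\bd0$. Let $\ell$ be the sum of $\|\bdd_i\|$ over the erased indices, and let $n'$ be the number of other indices in $\bbA$. We bound the two terms of~\eqref{eq:identity}, using $\sum_j\|\bdd_j\|\le n^{0.7}$.

Every entry contributes nonnegatively to the first term, by monotonicity of $\Sign$. If $i$ is erased and $j\in\bbZ_i\cap\bbB$, the entries $(i,j)$ and $(j,i)$ each contribute $|\langle\bdd_i,\bar\bu_j+\bdd_j\rangle|$. By~\eqref{eq:e3}, the first term is at least $2\ell(p^5n-n^{0.7})$.

In the second term, the block $\bbB\times\bbB$ contributes $2\|\sum_{j\in\bbB}\bdd_j\|^2\ge0$. The entries with an erased index contribute at least $-4\ell n^{0.7}$, which the first term absorbs. The remaining entries contribute at least $-2(n'+2\sqrt{n'|\bbB|})\|\bD\|^2$. Now~\eqref{eq:e4} gives~\eqref{eq:restricted}.

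Let $\bU(t)$ interpolate the iterates linearly at the times $t_k$, and put $Y(t):=(\|\bU(t)-\bar\bU(t)\|^2+n^{0.2})^{1/2}$. Consider the initial period during which $t\le T$, $Y\le\frac12n^{0.2}$, and the rows of the iterates have norm at most $2\rho_n$. For $t\in[t_k,t_{k+1}]$ in this period,
$$
\|\bU(t)-\bU^k\|\le2\rho_n\sqrt n\,\eta_k\le2\rho_n,\qquad\|\bU^k-\bar\bU(t)\|\le\sqrt2\,Y(t),
$$
and the derivative of $\bU(t)-\bar\bU(t)$ has norm at most $4\rho_n\sqrt n$. Applying~\eqref{eq:residual} and~\eqref{eq:restricted} with $\bU=\bU^k$, we get
$$
Y\dot Y\le2\chi Y^2+3n^{0.1}Y+8\rho_n^2n\eta_k.
$$
Divide by $Y\ge n^{0.1}$. Gr\"onwall's inequality, (S1) and Lemma~\ref{lem:schedule} then give
$$
Y\le2e^{4\Lambda}(3T+2)n^{0.1}\le2(3T+2)n^{0.18}=o(n^{0.2}).
$$
For the row norms, note that $S^k_{ij}\langle\bu_i^k,\bu_j^k\rangle\ge0$ for $j\in\bbZ_i$. By~\eqref{eq:e1},
$$
\|\bu_i^{k+1}\|^2\le\|\bu_i^k\|^2+4\rho_n\eta_k(n^{-0.4}+n^{-0.3})+4\rho_n^2\eta_k^2.
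$$
These increments sum to $o(1)$ over $k<k_1$. So neither the bound on $Y$ nor the bound on the rows can end the period, and the proposition follows.
\end{proof}

\subsection{The trap}
\begin{proof}[Proof of Theorem~\ref{thm:failure}]
By~\eqref{eq:small}, the first assertion follows if all rows always have norm at most $2\rho_n$. In view of Proposition~\ref{prop:track}, we may assume that $k_1<\infty$.

Obtain $\hat\bU$ from $\bar\bU(T)$ by subtracting from each row in $\bbB$ the mean of those rows. Applying~\eqref{eq:e1} with $i\in\bbB$ gives $\|\hat\bU-\bar\bU(T)\|\le n^{0.6}/\sqrt{|\bbB|}\le n^{0.2}$. Define
$$
\mathbb T:=\{\bU:\ \|\bU-\hat\bU\|\le3n^{0.2},\ \max_i\|\bu_i\|\le2\rho_n\},\qquad\ell:=\sum_{i\in\bbA}\|\bu_i\|,\qquad\bs:=\sum_{j\in\bbB}\bu_j.
$$
For $\bU\in\mathbb T$, we have $\sum_j\|\bu_j-\bar\bu_j(T)\|\le4n^{0.7}$. By~\eqref{eq:e1} and~\eqref{eq:e3}, every subgradient $\bS\bU$ therefore satisfies
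\begin{equation}\label{eq:rows}
\langle(\bS\bU)_i,\bu_i\rangle\ge\tfrac34p^5n\|\bu_i\|\quad(i\in\bbA),\qquad\|(\bS\bU)_j-\bs\|\le\ell\quad(j\in\bbB).
\end{equation}
The rows of $\hat\bU$ vanish on $\bbA$ and sum to zero on $\bbB$. Hence $\langle\bS\bU,\bU-\hat\bU\rangle\ge\frac12p^5n\ell+\|\bs\|^2$. Thus, while $\bU^k\in\mathbb T$,
\begin{equation}\label{eq:fejer}
\|\bU^{k+1}-\hat\bU\|^2\le\|\bU^k-\hat\bU\|^2-\eta_k\Big(p^5\ell_k+\frac2n\|\bs_k\|^2\Big)+4\rho_n^2n\eta_k^2.
\end{equation}

We check by induction that $\bU^k\in\mathbb T$ for all $k\ge k_1$. Since $\|\bU^{k_1}-\hat\bU\|\le2n^{0.2}$, inequality~\eqref{eq:fejer} and (S1) give
$$
\|\bU^k-\hat\bU\|^2\le5n^{0.4}\qquad\text{and}\qquad\sum_{k_1\le j<k}\eta_j\ell_j\le5n^{0.4}p^{-5}.
$$
By~\eqref{eq:rows}, the squared norm of a row in $\bbA$ increases by at most $4\rho_n^2/n$ in total. For a row in $\bbB$, the centered vector $\bu_j-\bs/|\bbB|$ moves by at most $2\eta_k\ell_k/n$ per step, and so by $o(1)$ in total. Also $\|\bs\|/|\bbB|\le3n^{0.2}/\sqrt{|\bbB|}=o(1)$. All row norms thus stay below $(1+o(1))\rho_n$. This closes the induction and proves the first assertion.

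Now suppose that $\sum_k\eta_k=\infty$. The centered rows in $\bbB$ converge, since their paths have finite length. By~\eqref{eq:fejer}, $\|\bU^k-\hat\bU\|^2$ converges. It follows that $\sum_{i\in\bbA}\|\bu_i^k\|^2+\|\bs_k\|^2/|\bbB|$ converges, and summing~\eqref{eq:fejer} shows that its limit is zero. So $\bU^k$ tends to an interior point of $\mathbb T$ at which $\ell=0$ and $\bs=\bd0$. On $\mathbb T$, we have $\ell\le3n^{0.7}$ and
\begin{align*}
2f(\bU)-2f(\bd0)=\langle\bS\bU,\bU\rangle&=\|\bs\|^2+2\sum_{i\in\bbA}\langle(\bS\bU)_i,\bu_i\rangle-\sum_{i,j\in\bbA}S_{ij}\langle\bu_i,\bu_j\rangle\\
&\ge\tfrac32p^5n\ell-\ell^2\ge0.
\end{align*}
Equality holds at the limit, which is therefore a local minimizer with value $f(\bd0)$.
\end{proof}

\begin{remark}
Let $r=1$ and $\bM^\star=\bu^\star{\bu^\star}^{\T}$ with $\bu^\star$ $\kappa$-spread. Then
$$
f(\bu^\star)\le pn\|\bu^\star\|^2\qquad\text{and}\qquad f(\bd0)\ge\tfrac12\big(\|\bu^\star\|_1^2-pn\|\bu^\star\|^2\big).
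$$
So $f(\bu^\star)=o(f(\bd0))$, and the limit is spurious. If $\bu^\star$ is positive, the limit lies in the polytope $\{\bu:|\bu|\le\bu^\star,\ \sum_iu_i=0\}$ of~\cite[Theorem~3.1]{guan}. The outliers turn part of this polytope into local minimizers and steer most starts to them.
\end{remark}

Given $\bu^\star$, the law of the start and the step sizes, define the \emph{breakdown point} $p^\star$ as the supremum of all $p$ with the following property: for every $p$-corruption of $\bu^\star{\bu^\star}^{\T}$, with probability at least $\frac12$, every run converges to $\pm\bu^\star$. Theorems~\ref{thm:success} and~\ref{thm:failure} give our main conclusion.

\begin{corollary}
There are universal $c,C>0$ such that the following holds. Let $r=1$, let $\bu^\star$ be $\kappa$-spread with $n\ge n_0(\kappa)$, let the start be small, and let the step sizes be diminishing and satisfy (S1). Then
$$
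\frac c{\log n}\le p^\star\le\frac C{\log n}\quad\text{for a uniform start},\qquad\frac c{\log n}\le p^\star\le\frac{C\log\log n}{\log n}\quad\text{for a Gaussian start}.
$$
\end{corollary}

\section{Concluding remarks and future works}\label{sec:conclusion}
For spread rank-one ground truths, small uniform starts and diminishing step sizes satisfying (S1), we have shown that the subgradient method has breakdown point $\Theta(1/\log n)$. The loss occurs while the method searches for the signs of the ground truth. From a suitable start with the correct signs, it tolerates a constant fraction of outliers. The results are asymptotic, and the constants in the proofs are large.

Several questions remain open. For a Gaussian start, our bounds differ by a factor $\log\log n$. The local minimizers in Theorem~\ref{thm:failure} are not isolated, and we do not know whether larger steps, or steps that are not square summable, can leave them. Our construction also relies on exact zeros in a structured pattern, so it does not rule out a constant breakdown point for random outliers or for a smoothed loss. Finally, the failure result holds in every fixed rank, while the convergence result is for rank one. It would be interesting to know for which targets of higher rank the threshold is again of order $1/\log n$.

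\end{document}
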